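\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\overset{law}{\longrightarrow}}

\begin{document}
\begin{center}
{\Large\bf Hermite and power variations of growing degree\\[2mm] for stationary Gaussian sequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} We let the degree $q$ of the Hermite and power variations of a stationary Gaussian sequence tend to infinity with the sample size $n$. The sequence is assumed non-deterministic, with covariance in $\ell^m$ for some finite $m$. For unit variance, Hermite variations are asymptotically normal however fast $q$ grows. Beyond $q\sim\frac12\log n$ the normalization loses an arcsine factor, and uncorrelated variations become correlated in the limit. For other variances, even $q$ and convergent $q/\log n$, we identify the limits after removing finitely many low chaoses. They include Gaussian, stable and, along subsequences, semistable laws. For a fractional Ornstein-Uhlenbeck process whose stationary variance is neither $1$ nor $2$, we find a constant $c_*$ such that the Hermite drift estimator of degree $q\sim c\log n$, $q\equiv2\pmod 4$, is consistent if $c<c_*$ and inconsistent if $c>c_*$.\\

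\noindent{\bf Key words}: Breuer-Major theorem; Hermite variations; growing degree; arcsine law; stable and semistable laws; drift estimation.}

\section{Introduction}

The limit theory of polynomial functionals of a stationary Gaussian sequence $Z$ is classical when the polynomial is fixed. Es-Sebaiy and Viens \cite{EV1} apply it to
\[
Q_{q,n}(Z)=\frac1n\sum_{k=0}^{n-1}H_q(Z_k),\qquad P_{q,n}(Z)=\frac1n\sum_{k=0}^{n-1}Z_k^q,
\]
and obtain one drift estimator for each even $q$. Since the variance is the unknown, their Hermite polynomial $H_q$ acts on data that are not standardized. We ask how large $q$ may be for a given $n$, and what happens when it is larger. The closest earlier work that we know is the following.
\begin{description}
\item{$\bullet$} For fixed degree, the central and non-central limit theorems are in \cite{BM}, \cite{DM}, \cite{Ta}. Rates based on the fourth moment theorem \cite{NuP} are in \cite{NP}, \cite{EV1}, \cite{EV2}. When $q\sim c\log n$ with $c>1/\log9\approx0.455$, the fourth cumulant diverges even for an independent standard sample, so this method gives nothing.
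\item{$\bullet$} For independent samples, the Gaussian and stable phases of sums of large exponentials and large powers were found in \cite{BKL}, \cite{BBM}, \cite{Bo}. The independent case of our results on $P_{q,n}$ belongs to that work. Complex exponentials were treated in \cite{KK}, and our semistable laws are projections of the Poisson zeta function studied there.
\item{$\bullet$} For one fixed function with infinite variance, the competition between stable and Hermite limits under long memory was described in \cite{SH}.
\end{description}

We answer the question for non-deterministic sequences with covariance in some $\ell^m$. For unit variance, the Breuer-Major theorem holds uniformly over all degrees $q\ge m$, provided that the usual variance is multiplied by
\[
\frac2\pi\arcsin\min\Big\{1,\sqrt{\frac{\log n}{2q}}\Big\}.
\]
Variations of neighbouring degrees have a joint limit given by a sine kernel (Theorem \ref{unit}). For variance $\sigma^2\ne1$ and even $q$ with $q/\log n\to c\in[0,\infty]$, we remove from $Q_{q,n}$ a centering and a low chaos term, which vanishes if $m=2$. The limit is then always Gaussian if $\sigma^2<1$. If $\sigma^2>1$, it passes from Gaussian to skewed stable, semistable (along subsequences) and symmetric stable as $c$ increases (Theorem \ref{phases}). To our knowledge these results on $Q_{q,n}$ are new even for independent samples. Theorem \ref{memory} locates the Rosenblatt phase for power-law covariances, and Theorem \ref{drift} gives the critical degree of the estimator of \cite{EV1}. We do not treat deterministic sequences, power variations with $c=\infty$, or the boundary cases of these last two theorems.

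\section{Elements of Gaussian analysis and Hermite polynomials}

Background can be found in \cite{NP} and \cite{Sz}. Let $N\sim\mathcal N(0,1)$, $\|f\|_p=(E|f(N)|^p)^{1/p}$ and $\langle f,g\rangle=E[f(N)g(N)]$. Constants $C$ depend on neither $n$ nor $q$, and inequalities involving $n$ are meant for large $n$. The polynomials $h_q=H_q/\sqrt{q!}$ form an orthonormal basis, and
\[
H_q'=qH_{q-1},\qquad H_{q+1}=xH_q-qH_{q-1},\qquad H_q''-xH_q'+qH_q=0 .
\]
We use Cram\'er's inequality \cite[22.14.17]{AS},
\begin{equation}\label{cramer}
|h_q(x)|\le Ce^{x^2/4},\qquad x\in\R,
\end{equation}
and the Plancherel-Rotach formulas \cite[Theorem 8.22.9]{Sz}. These state that, uniformly for $|x|\le(2-\eps)\sqrt q$ and for $\phi$ in a compact subset of $(0,\infty)$,
\begin{gather}
h_q(x)=\Big(\frac2\pi\Big)^{1/4}\Big(q-\frac{x^2}4\Big)^{-1/4}e^{x^2/4}\big(\cos\Theta_q(x)+O(1/q)\big),\label{PRin}\\
\log h_q\big(\sqrt{4q+2}\cosh\phi\big)=q\Big(\phi+\frac12+\frac12e^{-2\phi}\Big)+o(q),\label{PRout}
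\end{gather}
where $\Theta_q(x)=\int_0^x\sqrt{q+1/2-t^2/4}\,dt-q\pi/2$. Using (\ref{PRin}) for $|x|\le\sqrt q$ and (\ref{cramer}) elsewhere, we get
\begin{equation}\label{sharp}
h_q(x)^2\le C(1+|x|)q^{-1/2}e^{x^2/2},\qquad x\in\R .
\end{equation}
By Mehler's formula $\sum_qh_q(x)^2t^q=(1-t^2)^{-1/2}e^{tx^2/(1+t)}$, the sequence $E[h_q(\sigma N)^2]$ has generating function $[(1-t)(1-(2\sigma^2-1)t)]^{-1/2}$. Hence, for $0<\sigma\ne1$,
\begin{equation}\label{norm}
E[h_q(\sigma N)^2]\sim C_\sigma\,q^{-1/2}\max\{1,2\sigma^2-1\}^q,\qquad C_\sigma>0 .
\end{equation}
The next two facts are also classical.

\begin{lemma}\label{sonin}
The function $H_q^2+(H_q')^2/q$ is nondecreasing on $[0,\infty)$. For $x\ge2\sqrt q$ we have $H_q(x)>0$ and $0<H_q'(x)/H_q(x)\le(x-\sqrt{x^2-4q})/2$.
\end{lemma}
\begin{proof}
The derivative of the first function is $2x(H_q')^2/q$. Put $t=(x+\sqrt{x^2-4q})/2$, so that $t=x-q/t$. The recurrence gives $H_k(x)/H_{k-1}(x)\ge t$ for $1\le k\le q$, by induction on $k$. Thus $0<H_q'/H_q\le q/t=x-t$.
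\end{proof}

The sample maximum lies near the level $y_n>0$ defined by $y_ne^{y_n^2/2}=n\sqrt{2/\pi}$. We have $y_n^2\sim2\log n$ and $P(|N|>y_n)\le1/n$. Throughout the paper,
\[
s=s(y)=\frac{y^2-y_n^2}2,\qquad s_+=\max\{s,0\},\qquad \bar f_n=f_n\mathbf 1_{[-y_n,y_n]} .
\]
A change of variables gives $nE[G(s(N))]=\int G\,d\mu_n$, where
\[
\mu_n(ds)=(1+2s/y_n^2)^{-1/2}e^{-s}\,ds,\qquad s>-y_n^2/2 .
\]
The first factor tends to $1$ locally uniformly. It is at most $\sqrt2$ for $s\ge-y_n^2/4$, and its integral over the remaining interval is at most $y_n^2$. Therefore, for every $\delta>0$,
\begin{equation}\label{dom}
\lim_{T\to\infty}\limsup_{n\to\infty}\int_{|s|>T}e^{s-\delta|s|}\,\mu_n(ds)=0 .
\end{equation}

\section{General context}

Let $Z=(Z_k)_{k\in\mathbb Z}$ be a centered stationary Gaussian sequence with variance $\sigma^2>0$. Put $Y_k=Z_k/\sigma$, $r(k)=E[Y_0Y_k]$, $\mathcal F_k=\sigma(Y_j,\,j\le k)$ and $\tilde Y_k=E[Y_k|\mathcal F_{k-1}]$. Our hypothesis is
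\[
\textbf{(A)}\qquad \sum_{j\in\mathbb Z}|r(j)|^m<\infty\ \text{ for an integer }m\ge2,\qquad\text{and}\qquad\rho^2:=E[\tilde Y_0^2]<1 .
\]
The second condition says that $Z$ is non-deterministic. By the Kolmogorov-Szeg\H o formula, it holds exactly when the density of the absolutely continuous part of the spectral measure has an integrable logarithm. Every fractional Gaussian noise satisfies (A).

Sums $\sum_k$ run over $0\le k<n$. By H\"older's inequality, for $l\ge1$,
\begin{equation}\label{holder}
E\Big[\Big(\sum_kh_l(Y_k)\Big)^2\Big]\le n\sum_{|j|<n}|r(j)|\le Cn^{2-1/m}.
\end{equation}

\subsection{Comparison with an independent sample}

The following tool combines Jakubowski's principle of conditioning \cite{Ja} with the smoothing effect of prediction, which was exploited in \cite{SH} and \cite[Lemma 2.2]{MPZ}.

\begin{lemma}\label{compare}
Assume (A). Let $f_n$ be real Borel functions such that $\|\bar f_n\|_\infty$ and $n\|\bar f_n\|_2^2$ are bounded, and
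\begin{equation}\label{weak}
\sqrt n\,\langle\bar f_n,h_l\rangle\to0\qquad\text{for every }l\ge0 .
\end{equation}
Put $L_n=\sum_{l=1}^{m-1}\langle\bar f_n,h_l\rangle\sum_kh_l(Y_k)$. Then, for every $t\in\R$,
\[
E\exp\Big(it\Big(\sum_kf_n(Y_k)-L_n\Big)\Big)-\exp\big(nE[e^{itf_n(N)}-1]\big)\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
Let $u=\sum_{l=0}^{m-1}\langle\bar f_n,h_l\rangle h_l$. By (\ref{weak}), $\|u\|_p=o(n^{-1/2})$ for every finite $p$. Write
\[
g=e^{it(f_n-u)}-1=it(\bar f_n-u)+w,\qquad |w|\le2\cdot\mathbf 1_{\{|y|>y_n\}}+t^2(\bar f_n^2+u^2).
\]
Then $\|w\|_p^p\le C_p/n$ for all $p\ge1$, so $\langle w,h_l\rangle=O(n^{-1/p})$ for all $p>1$. The coefficients $g_l=\langle g,h_l\rangle$ therefore satisfy
\[
\sum_ln|g_l|^2\le C,\qquad n|g_0|\le C,\qquad n|g_l|^2\to0\ \text{ for every }l,
\]
and $g_l=O(n^{-1+1/(4m)})$ for $l<m$.

Let $\tilde r$ be the covariance of $\tilde Y$, so that $|\tilde r|\le\rho^2$. For $j\ge1$,
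\[
\tilde r(j)=E[\tilde Y_{-j}Y_0]=r(j)-E[(Y_{-j}-\tilde Y_{-j})Y_0].
\]
The innovations $Y_j-\tilde Y_j$ are orthogonal, so the last term is square summable by Bessel's inequality. Hence $\tilde r\in\ell^m$.

Put $\xi_k=E[g(Y_k)|\mathcal F_{k-1}]=\sum_lg_l\rho^lh_l(\tilde Y_k/\rho)$, which means $g_0$ if $\rho=0$. We have $E[\xi_0\overline{\xi_j}]=\sum_l|g_l|^2\tilde r(j)^l$. Applying H\"older's inequality as in (\ref{holder}) to the terms $l<m$, and then dominated convergence, we obtain
\begin{gather*}
E\Big|\sum_k\xi_k-ng_0\Big|^2\le Cn^{-1/(2m)}+C\sum_{l\ge m}n|g_l|^2\rho^{2(l-m)}\to0,\\
E\sum_k|\xi_k|^2=\sum_{l\ge0}n|g_l|^2\rho^{2l}\to0 .
\end{gather*}
So the products $\Pi_j=\prod_{0\le k<j}(1+\xi_k)$ satisfy $\Pi_n-e^{ng_0}\to0$ in probability.

Choose $\delta>0$ with $|e^{ng_0}|\ge2\delta$ for all $n$, and let $\tau=\max\{j\le n:|\Pi_j|\ge\delta\}$. Then $P(\tau=n)\to1$. Since $|1+\xi_k|\le1$, we have $\{\tau>k\}=\{|\Pi_{k+1}|\ge\delta\}\in\mathcal F_{k-1}$. Consequently
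\[
U=\prod_{0\le k<\tau}\frac{1+g(Y_k)}{1+\xi_k}
\]
has mean $1$ and modulus at most $1/\delta$. The difference $\prod_k(1+g(Y_k))-e^{ng_0}U$ is bounded and tends to $0$ in probability. Thus $E\prod_k(1+g(Y_k))-e^{ng_0}\to0$.

Finally, $g=(e^{itf_n}-1)+(e^{-itu}-1)+(e^{itf_n}-1)(e^{-itu}-1)$. The Cauchy-Schwarz inequality gives $ng_0=nE[e^{itf_n(N)}-1]-itnEu(N)+o(1)$. As $\sum_ku(Y_k)=nEu(N)+L_n$, the lemma follows.
\end{proof}

\begin{lemma}\label{gauss}
Under the hypotheses of Lemma \ref{compare}, put $L_n'=\sum_{l=1}^{m-1}\langle f_n,h_l\rangle\sum_kh_l(Y_k)$.\\
1) If $|f_n|\le Ce^{bs}$ on $\{s>0\}$ for some $b<1$, then $L_n-L_n'\to0$ in $L^2(\Omega)$.\\
2) If $|f_n|\le\eps_ne^{3s_+/4}$ on $\R$ with $\eps_n\to0$, and $n\|\bar f_n\|_2^2\to\kappa^2$, then
\[
\sum_kf_n(Y_k)-nEf_n(N)-L_n'\law\mathcal N(0,\kappa^2).
\]
\end{lemma}
\begin{proof}
For $p>1$ close to $1$ we have $\|f_n-\bar f_n\|_p^p\le C/n$, hence $\langle f_n-\bar f_n,h_l\rangle=O(n^{-1/p})$. With (\ref{holder}) this proves 1). In case 2), $\|\bar f_n\|_\infty\le\eps_n$ and $n\|f_n-\bar f_n\|_1\le4\eps_n$. So $nE[e^{itf_n(N)}-1-itf_n(N)]\to-\kappa^2t^2/2$, and we apply Lemma \ref{compare} and 1).
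\end{proof}

For our polynomials, condition (\ref{weak}) is automatic. Suppose that $vf_n''-yf_n'+qf_n=0$ with $v$ fixed and $q\to\infty$, and that $n\|\bar f_n\|_2^2$ is bounded. For $\chi\in C_c^\infty(\R)$,
\begin{equation}\label{ibp}
\sqrt n\int f_n\chi\,dy=-\frac{\sqrt n}q\int f_n\big((y\chi)'+v\chi''\big)dy=O(1/q),
\end{equation}
and (\ref{weak}) follows by density.

\subsection{Hermite variation: unit variance}

Suppose that $\sigma=1$, and define
\[
\omega_{q,n}=\arcsin\min\Big\{1,\sqrt{\frac{\log n}{2q}}\Big\},\qquad V_{q,n}=\sqrt{\frac{\pi n}{2\,\omega_{q,n}\,q!}}\;Q_{q,n}(Z).
\]

\begin{theorem}\label{unit}
Assume (A) and $\sigma=1$.\\
1) Let $q=q_n\to\infty$ and $\omega_{q,n}\to\omega\in[0,\pi/2]$. Then $(V_{q+j,n})_{j\in\mathbb Z}$ converges in finite-dimensional distributions to a centered stationary Gaussian sequence with covariance
\[
\mathcal K_\omega(j)=\cos\Big(\frac{\pi j}2\Big)\frac{\sin(j\omega)}{j\omega},\qquad\text{where }\frac{\sin0}0=1 .
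\]
2) For $q\ge m$ the number $\Sigma_q^2=\sum_{j\in\mathbb Z}r(j)^q$ is positive, and as $n\to\infty$,
\[
\sup_{q\ge m}\ \sup_{x\in\R}\big|P(V_{q,n}\le\Sigma_qx)-P(N\le x)\big|\longrightarrow0 .
\]
\end{theorem}
\begin{proof}
1) Write $\omega_n=\omega_{q,n}$, and note that $\omega_{q+j,n}\sim\omega_n$ for fixed $j$. Fix integers $i,j$. For $y=2\sqrt q\sin\varphi$ with $|\varphi|\le\pi/2-\eps$, we have
\[
\Theta_{q+i}(y)-\Theta_{q+j}(y)=(i-j)(\varphi-\pi/2)+O(1/q).
\]
Hence (\ref{PRin}) gives, uniformly for $0\le b\le\pi/2-\eps$,
\begin{align}
&E\big[h_{q+i}(N)h_{q+j}(N);\,|N|\le2\sqrt q\sin b\big]\nonumber\\
&\qquad=\frac1\pi\int_{-b}^b\Big[\cos\big((i-j)(\varphi-\tfrac\pi2)\big)+\cos\big(\Theta_{q+i}(y)+\Theta_{q+j}(y)\big)\Big]d\varphi+O(1/q)\nonumber\\
&\qquad=\frac{2b}\pi\mathcal K_b(i-j)+O(1/q).\label{gram}
\end{align}
In the last step we integrated the second cosine by parts. As a function of $\varphi$, its phase has first derivative of exact order $q$ and second derivative $O(q)$. We claim that
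\begin{equation}\label{gramlimit}
\frac\pi{2\omega_n}E\big[h_{q+i}(N)h_{q+j}(N);\,|N|\le y_n\big]\to\mathcal K_\omega(i-j).
\end{equation}
If $\omega<\pi/2$, take $b=\arcsin(y_n/(2\sqrt q))\sim\omega_n$ in (\ref{gram}), and use $q\omega_n\to\infty$. If $\omega=\pi/2$, then for each $b<\pi/2$ we eventually have $y_n\ge2\sqrt q\sin b$. By (\ref{gram}) and $\|h_{q+i}\|_2=1$, it follows that $E[h_{q+i}(N)^2;|N|>y_n]\to0$. Orthonormality now gives (\ref{gramlimit}), because $\mathcal K_{\pi/2}(j)=0$ for $j\ne0$.

Let $f_n=(2n\omega_n/\pi)^{-1/2}\sum_j\lambda_jh_{q+j}$ be a fixed finite combination. By (\ref{gramlimit}),
\[
n\|\bar f_n\|_2^2\to\sum_{i,j}\lambda_i\lambda_j\mathcal K_\omega(i-j),
\]
and (\ref{ibp}) applies to each term. Recall that $e^{y^2/2}=\sqrt{2/\pi}\,ne^s/y_n$. If $\omega>0$, then (\ref{cramer}) gives $f_n^2\le Ce^s/y_n$. If $\omega=0$, then $\omega_n\sim y_n/(2\sqrt q)$, and (\ref{sharp}) gives $f_n^2\le C(1+|y|)e^s/y_n^2$. Since $|y|\le y_n(1+s_+)$, in both cases
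\[
|f_n|\le Cy_n^{-1/2}e^{3s_+/4}.
\]
Moreover $Ef_n(N)=0$ and $L_n'=0$ for large $n$. Lemma \ref{gauss} and the Cram\'er-Wold device prove 1).

2) The spectral measure of $Y$ dominates a bounded density that is positive almost everywhere. For $q\ge m\ge2$, its $q$-fold convolution on the circle therefore dominates a continuous positive density. This convolution has the continuous density $\frac1{2\pi}\sum_jr(j)^qe^{ijx}$, so $\Sigma_q>0$. Also $\Sigma_q\to1$ as $q\to\infty$, since $|r(j)|<1$ for $j\ne0$.

Any sequence of degrees $q_n\ge m$ has a subsequence that is constant or satisfies the hypotheses of 1). In the first case $\omega_{q,n}=\pi/2$ eventually, and the Breuer-Major theorem \cite{BM} states that $n^{-1/2}\sum_kh_q(Y_k)\law\mathcal N(0,\Sigma_q^2)$. So $V_{q_n,n}/\Sigma_{q_n}\law N$ along the subsequence in both cases. The limit law is continuous, and the uniform statement follows by contradiction.
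\end{proof}

\noindent\textbf{Remark.} In 1), the usual statistic $\sqrt{n/q!}\,Q_{q,n}(Z)$ has variance tending to $1$, but its limit is $\mathcal N(0,2\omega/\pi)$. For $q\to\infty$, it thus converges to $N$ if and only if $\limsup q/\log n\le\frac12$. When $\omega<\pi/2$, the variables $V_{q,n}$ and $V_{q+2,n}$ are uncorrelated for every $n$, while their limits have correlation $-\sin(2\omega)/(2\omega)\neq0$. For an independent sample, the fourth cumulant of the usual statistic is $(\|h_q\|_4^4-3)/n$, where $\|h_q\|_4^4=\sum_j\binom qj^2\binom{2j}j=9^{q+o(q)}$. This gives the constant $1/\log9$ of the introduction.

\subsection{Hermite variation for other variances, and power variation}

From now on $q=q_n\to\infty$ is even and $q/\log n\to c\in[0,\infty]$. We treat two cases together:
\[
F(y)=H_q(\sigma y),\quad v=\sigma^{-2}\ne1;\qquad\text{or}\qquad F(y)=(\sigma y)^q,\quad v=0,\quad c<\infty .
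\]
Then $S_n=\sum_kF(Y_k)$ equals $nQ_{q,n}(Z)$ or $nP_{q,n}(Z)$. In both cases
\begin{equation}\label{ode}
vF''-yF'+qF=0,\qquad\gamma_q:=EF(N)=\sigma^q(q-1)!!\,(1-v)^{q/2},
\end{equation}
the mean being computed in \cite{EV1}. For $v<1$ put $c_1=1-v/2$ and $c_2=1/(2v)\le\infty$, so that $c_1<c_2$. Define the index
\[
a=\begin{cases}2&\text{if }v>1,\text{ or if }v<1\text{ and }c\le c_1,\\
(1+\sqrt{1-2cv})/c&\text{if }v<1\text{ and }c_1<c<c_2,\\
2v&\text{if }0<v<1\text{ and }c\ge c_2.\end{cases}
\]
For $v<1$, the function $z(c)=c/(1+\sqrt{1-2cv})$ increases up to $c_2$, and $z(c)=1/a$ for $c_1\le c\le c_2$. Let $M=(F^2+v(F')^2/q)^{1/2}$. By Lemma \ref{sonin}, or directly if $v=0$, $M$ is nondecreasing on $[0,\infty)$ and
\begin{equation}\label{logder}
0<F'(y)\le y\,z(2q/y^2)F(y),\qquad M(y)\le\sqrt2F(y)\qquad\text{for }y>2\sqrt{vq}.
\end{equation}
We need an envelope that is valid on both sides of the turning point $2\sqrt{vq}$.

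\begin{lemma}\label{envelope}
Suppose $a<2$. For every $\eps>0$,
\[
|F(y)|\le C_\eps M(y_n)\,e^{s/a+\eps|s|},\qquad y\in\R .
\]
If moreover $c_2\le c<\infty$, then $M(y_n)=\sqrt{q!}\,n^{1/a+o(1)}$.
\end{lemma}
\begin{proof}
If $v=0$, then $F(y)/F(y_n)=(1+2s/y_n^2)^{q/2}\le e^{qs/y_n^2}$, and $q/y_n^2\to1/a$.

Let $v>0$, $y\ge0$ and $\eps<1$. Put $x=\sigma y$, $x_n=\sigma y_n$, $\Delta=x^2-x_n^2=2s/v$ and $d_n=\sqrt{(1-4q/x_n^2)_+}$. Then $(1-d_n)/(2v)\to1/a$. The function $u=e^{-x^2/4}H_q(x)$ solves $u''=Wu$, with $W=x^2/4-q-1/2$. Set
\[
\kappa^2=|W|+\eps^2x_n^2,\qquad\mathcal E=(u')^2+\kappa^2u^2 .
\]
Almost everywhere $\mathcal E'=2(2W_++\eps^2x_n^2)uu'+|W|'u^2$. Since $2|uu'|\le\mathcal E/\kappa$ and $u^2\le\mathcal E/\kappa^2$,
\[
|\mathcal E'|/\mathcal E\le2\sqrt{W_+}+\eps x_n+x/(2\eps^2x_n^2).
\]
On the interval $I=[0,\max\{x_n,2\sqrt q\}]$ we have $2\sqrt{W_+}\le d_nx$ and $d_n|\Delta|=-d_n\Delta$. Integrating from $x_n$,
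\begin{equation}\label{energy}
\big|\log\mathcal E(x)-\log\mathcal E(x_n)\big|\le-d_n\Delta/2+2\eps|\Delta|,\qquad x\in I .
\end{equation}
From the definitions, $\mathcal E(x_n)\le C(q+x_n^2)e^{-x_n^2/2}M(y_n)^2$. From $q\le|W|+x^2/4$, we get $q+x_n^2\le C_\eps\kappa(x)^2(1+|\Delta|)$. As $|H_q(x)|\le e^{x^2/4}\sqrt{\mathcal E(x)}/\kappa(x)$, it follows that on $I$
\[
|H_q(x)|\le C_\eps M(y_n)\exp\big((1-d_n)\Delta/4+2\eps|\Delta|\big).
\]
To the right of $I$, Lemma \ref{sonin} gives $0<H_q'/H_q\le(1-d_n)x/2$, so the bound persists. This is the first claim, since $\eps$ is arbitrary.

If $c_2\le c<\infty$, then $d_n\to0$ and $x_n^2$ has exact order $q$. On $[0,x_n]$, the ratio of $\mathcal E(x)$ to $qe^{-x^2/2}M(y)^2$ then lies between two positive constants depending on $\eps$. Taking $x=0$ in (\ref{energy}) and letting $\eps\to0$ gives $M(y_n)=M(0)e^{x_n^2/4}n^{o(1)}$. Finally $M(0)=(q-1)!!=\sqrt{q!}\,n^{o(1)}$ and $x_n^2/4\sim(\log n)/a$.
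\end{proof}

Let $\chi_a(s)$ be $1$, $\mathbf 1_{\{s\le0\}}$ or $0$ according as $a>1$, $a=1$ or $a<1$. We center $S_n$ by $A_n=nE[F(N)\chi_a(s(N))]$, which is $n\gamma_q$ if $a>1$ and $0$ if $a<1$. If $a\le1$, put $R_n=0$. If $a>1$, let $R_n$ be the projection of $S_n$ on the chaoses of orders $1,\dots,m-1$. The coefficient of $H_l$ in $F$ is $E[F^{(l)}(N)]/l!$, so
\begin{equation}\label{Rn}
R_n=\gamma_q\sum_{1\le l<m/2}\frac{q(q-2)\cdots(q-2l+2)}{(2l)!\,(1-v)^l}\sum_kH_{2l}(Y_k).
\end{equation}
In particular $R_n=0$ when $m=2$. Denote by $\Xi_\psi$ an infinitely divisible variable with
\[
\log Ee^{it\Xi_\psi}=\int_\R\big(e^{it\psi(s)}-1-it\psi(s)\chi_a(s)\big)e^{-s}\,ds .
\]

\begin{theorem}\label{phases}
Assume (A), and let $q$, $c$, $F$, $v$ be as above. Put $V_n=(S_n-A_n-R_n)/B_n$, with $B_n$ as specified in each case.\\
1) Let $a=2$ and $B_n^2=nE[F(N)^2;|N|\le y_n]$. Then $V_n\law N$. Moreover $B_n^2\sim n\|F\|_2^2$ if $v>1$ or $c<c_1$.\\
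2) Let $v<1$, $c_1<c<c_2$ and $B_n=F(y_n)$. Then $V_n\law\Xi_\psi$ with $\psi(s)=e^{s/a}$. This law is $a$-stable and totally skewed to the right.\\
3) Let $0<v<1$, $c_2\le c<\infty$ and $B_n=M(y_n)$. The vectors $(F(y_n),F'(y_n)/y_n)/B_n$ stay in a compact subset of $\R^2\setminus\{0\}$. Along any subsequence on which they converge, $V_n\law\Xi_\psi$, where $(\psi(0),\psi'(0))$ is their limit and
\begin{equation}\label{limitode}
v\psi''-\psi'+\frac c2\psi=0 .
\end{equation}
If $c>c_2$, this law is semistable of index $a=2/\sigma^2$ and is not stable.\\
4) Let $0<v<1$, $c=\infty$ and $B_n=M(y_n)$. Then $V_n$ converges in law to the symmetric stable law of index $a=2/\sigma^2$ with characteristic exponent
\[
\frac1{2\pi}\int_\R\int_0^{2\pi}\big(\cos(te^{s/a}\cos\varphi)-1\big)\,d\varphi\,e^{-s}ds .
\]
\end{theorem}
\begin{proof}
Put $f_n=F/B_n$ and $\psi_n(s)=f_n(\sqrt{y_n^2+2s})$.

\emph{Case 1.} Here $n\|\bar f_n\|_2^2=1$. By (\ref{ibp}) and Lemma \ref{gauss}, the convergence follows once $|f_n|\le\eps_ne^{3s_+/4}$ with $\eps_n\to0$.

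If $v>1$, then (\ref{sharp}) and (\ref{norm}) give $F^2/\|F\|_2^2\le C(1+|y|)e^{\sigma^2y^2/2}$. This bound is integrable under the law of $N$, because $\sigma<1$. So $B_n^2\sim n\|F\|_2^2$, and $f_n^2\le Cy_nn^{\sigma^2-1}(1+s_+)e^{s_+}$, as required.

Let $v<1$ and $c\le c_1$, so that $z(c)\le\frac12$. For each $T>0$, (\ref{logder}) gives $0<\psi_n'\le(z(c)+o(1))\psi_n$ uniformly on $[-T,\infty)$. Hence
\[
1\ge\int_{-T}^0\psi_n^2\,d\mu_n\ge(T-o(1))\psi_n(0)^2,
\]
and $\psi_n(0)\to0$. The monotonicity of $M$ and (\ref{logder}) yield $|\psi_n(s)|\le\sqrt2\,\psi_n(0)e^{(z(c)+o(1))s_+}$, which is the required bound. If $c<c_1$, then $z(c)<\frac12$, and it also gives $\int_{s>0}\psi_n^2\,d\mu_n\to0$. Thus $B_n^2\sim n\|F\|_2^2$.

\emph{Reduction in cases 2, 3 and 4.} By Lemma \ref{envelope} and (\ref{logder}),
\begin{equation}\label{potter}
|\psi_n(s)|\le C_\eps e^{s/a+\eps|s|}.
\end{equation}
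Since $a<2$, (\ref{dom}) and (\ref{ibp}) show that Lemma \ref{compare} applies. If $a>1$, Lemma \ref{gauss} gives $L_n-R_n/B_n\to0$ in $L^2(\Omega)$. If $a\le1$, then (\ref{potter}) gives $\|\bar f_n\|_p^p\le C_p/n$ for every $p>1$, so $L_n\to0$ by (\ref{holder}). Therefore
\[
Ee^{itV_n}=\exp\Big(\int\big(e^{it\psi_n}-1-it\psi_n\chi_a\big)d\mu_n\Big)+o(1).
\]
For each of the three forms of $\chi_a$, (\ref{potter}) bounds the integrand by $Ce^{s-\delta|s|}$ for some $\delta>0$. By (\ref{dom}), it remains to find the limit of the integral over compact intervals. From (\ref{ode}),
\begin{equation}\label{psiode}
v\psi_n''-\Big(1-\frac v{y_n^2+2s}\Big)\psi_n'+\frac q{y_n^2+2s}\psi_n=0 .
\end{equation}
If $v>0$ and $c<\infty$, the coefficients converge locally uniformly to those of (\ref{limitode}). Convergence of $(\psi_n(0),\psi_n'(0))$ then implies local $C^1$ convergence of $\psi_n$ to the corresponding solution.

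\emph{Case 2.} If $v=0$, then $\psi_n(s)=(1+2s/y_n^2)^{q/2}\to e^{s/a}$. Let $v>0$. We have $\psi_n(0)=1$, and $\psi_n'(0)$ is bounded by (\ref{logder}). Every subsequential limit has the form $\psi=C_1e^{s/a}+C_2e^{z's}$, where $z'>1/a$ is the other characteristic root of (\ref{limitode}). By (\ref{logder}) it satisfies $0\le\psi'\le\psi/a$ on $\R$. Letting $s\to\infty$ forces $C_2=0$, so $\psi=e^{s/a}$. The L\'evy measure of $\Xi_\psi$ is $ax^{-a-1}dx$ on $(0,\infty)$.

\emph{Case 3.} We have $\psi_n(0)^2+(vy_n^2/q)\psi_n'(0)^2=1$, with $vy_n^2/q\to2v/c$. This gives the compactness, and (\ref{psiode}) gives the convergence. If $c>c_2$, then
\[
\psi(s)=C_1e^{s/a}\cos(\lambda s+\varphi),\qquad\lambda=\frac{\sqrt{2cv-1}}{2v},\qquad C_1\ne0 .
\]
The L\'evy measure $\nu$ is the image of $e^{-s}ds$ under $\psi$. It satisfies $\nu(e^{2\pi/(a\lambda)}D)=e^{-2\pi/\lambda}\nu(D)$ for Borel sets $D$, which is semistability of index $a$. The function $\psi$ has nonzero critical values. Near each of them the density of $\nu$ is unbounded, so the law is not stable.

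\emph{Case 4.} Now $x_n=\sigma y_n=o(\sqrt q)$, so $\Theta_{q-1}(x_n)=\Theta_q(x_n)+\pi/2+o(1)$. Since $B_n^2=q!\,(h_q(x_n)^2+h_{q-1}(x_n)^2)$, formula (\ref{PRin}) gives, locally uniformly,
\[
\psi_n(s)=e^{s/a}\cos\Theta_q\big(\sigma\sqrt{y_n^2+2s}\big)+o(1).
\]
The derivative of the phase in $s$ is locally uniformly equivalent to $\sigma\sqrt q/y_n\to\infty$. So the phase equidistributes modulo $2\pi$ on every interval. Averaging over it cancels the terms that are odd in $\psi_n$ and gives the stated exponent.
\end{proof}

\subsection{Size of the fluctuations and the long memory case}

For $c<\infty$ define
\[
\beta(c)=1-\frac1a-\frac c2\log\frac{\max\{v,a-v\}}{|1-v|}.
\]
Note that $\beta(c)\le\frac12$ whenever $a>1$.

\begin{lemma}\label{size}
1) For $c<\infty$,
\begin{equation}\label{Bn}
B_n=\sigma^q\sqrt{q!}\,\max\{v,a-v\}^{q/2}\,n^{1/a+o(1)},\qquad\frac{n|\gamma_q|}{B_n}=n^{\beta(c)+o(1)}.
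\end{equation}
2) If $v\ne\frac12$, then $\beta$ has a unique zero $c_*$, and $c_*<c_2$ when $v<1$. For $c<c_*$ we have $a>1$ and $\beta>0$. For $c>c_*$ we have $a>1$ and $\beta<0$ if $v>\frac12$, whereas $a<1$ and $\beta>0$ if $v<\frac12$.
\end{lemma}
\begin{proof}
1) The second formula follows from the first and (\ref{ode}). If $v>1$ or $c<c_1$, use $B_n^2\sim n\|F\|_2^2$ and (\ref{norm}), or $\|F\|_2^2=\sigma^{2q}(2q-1)!!$ when $v=0$. If $c\ge c_2$, use Lemma \ref{envelope}.

Let $c_1\le c<c_2$, so that $c=2(a-v)/a^2$ and $a>2v$. If $v>0$, write $\sigma y_n=\sqrt{4q+2}\cosh\phi_n$. Then $\cosh^2\phi_n\to1/(2cv)$, that is, $e^{2\phi_n}\to(a-v)/v$. By (\ref{PRout}),
\[
\log\frac{F(y_n)}{\sigma^q\sqrt{q!}}=\frac q2\log(a-v)+\frac{qa}{2(a-v)}+o(q)=\frac q2\log(a-v)+\Big(\frac1a+o(1)\Big)\log n .
\]
For $v=0$ the same formula follows from Stirling's. This settles $c>c_1$. At $c=c_1$, the proof of Theorem \ref{phases} gives $F(y_n)\le B_n\le\sqrt n\|F\|_2$, and both bounds have the stated size.

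2) Let $\Phi(p,c)$ be the expression defining $\beta$, with $a$ replaced by $p\in(0,2]$. It increases in $p$ for $p\le2v$. For $p>2v$, its derivative has the sign of the decreasing function $2(p-v)/p^2-c$. So $a$ is its unique maximizer, and $\beta(c)=\max_p\Phi(p,c)$.

If $v>\frac12$, then $a>1$, and every $\Phi(p,\cdot)$ has slope at most $-\frac12\log(v/|1-v|)<0$. Hence $\beta$ decreases continuously and strictly from $\frac12$ to $-\infty$. If also $v<1$, then with $x=2v-1$ we get $4v\beta(c_2)=2x-\log\frac{1+x}{1-x}<0$.

If $v<\frac12$, then $\Phi(1,c)=0$. So $\beta(c)>0$ unless $a=1$, which happens only at $c_*=2(1-v)<c_2$. As $a$ is nonincreasing in $c$, the proof is complete.
\end{proof}

If $r(k)\sim Kk^{-\alpha}$ with $K>0$ and $0<\alpha<\frac12$, then $K^{-1}n^{\alpha-1}\sum_kH_2(Y_k)$ converges in law to a Rosenblatt variable $\mathcal R_\alpha$; see \cite{Ta} and \cite[Theorem 1]{DM}.

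\begin{theorem}\label{memory}
In the setting of Theorem \ref{phases}, suppose that $c<\infty$, $a>1$ and $r(k)=O(k^{-\alpha})$ for some $\alpha>0$.\\
1) If $\alpha>\beta(c)$, then Theorem \ref{phases} holds with $R_n$ replaced by $0$.\\
2) If $\alpha<\beta(c)$ and $r(k)\sim Kk^{-\alpha}$ with $K>0$, then
\[
\frac{2(1-v)\,n^\alpha}{Kq}\Big(\frac{S_n}{n\gamma_q}-1\Big)\law\mathcal R_\alpha .
\]
\end{theorem}
\begin{proof}
If $\alpha>\frac12$, we are in case 1) and may take $m=2$. Let $\alpha\le\frac12$. Since $q=O(\log n)$, the term of index $l$ in (\ref{Rn}) has $L^2(\Omega)$ norm at most $|\gamma_q|n^{1-\min\{l\alpha,1/2\}+o(1)}$. By (\ref{Bn}), $B_n=|\gamma_q|n^{1-\beta(c)+o(1)}$. This proves 1). In case 2), $\alpha<\beta(c)\le\frac12$. So $B_nV_n$ and the terms $l\ge2$ are $o_P(|\gamma_q|n^{1-\alpha})$, and the term $l=1$ gives the limit.
\end{proof}

\section{Application to Ornstein-Uhlenbeck processes}
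\subsection{Fractional Ornstein-Uhlenbeck process}

Let $B^H$ be a fractional Brownian motion with known index $H\in(0,1)$. We observe at times $0,\dots,n-1$ the solution of
\[
X_0=0,\qquad dX_t=-\theta X_t\,dt+dB^H_t,
\]
where $\theta>0$ is unknown. Then $X_t=Z_t-e^{-\theta t}Z_0$, where $Z_t=\int_{-\infty}^te^{-\theta(t-u)}dB^H_u$ is stationary. By \cite[Section 2]{CKM} and \cite{EV1},
\[
\sigma^2=H\Gamma(2H)\theta^{-2H},\qquad r(k)\sim Kk^{2H-2},\quad K=\frac{H(2H-1)}{\theta^2\sigma^2}\quad(H\ne\tfrac12),
\]
and $r(k)=e^{-\theta|k|}$ if $H=\frac12$. In continuous time, $Z$ has a spectral density proportional to $|x|^{1-2H}/(\theta^2+x^2)$. The sampled sequence has the periodization of this density, which is bounded away from $0$. So (A) holds.

\begin{lemma}\label{start}
There is an almost surely finite random variable $\eta$ such that, for all $q$ and $n$,
\[
n\,|Q_{q,n}(X)-Q_{q,n}(Z)|\le\eta\sqrt{q\cdot q!}\,.
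\]
\end{lemma}
\begin{proof}
By (\ref{cramer}), $|H_q'(x)|\le C\sqrt{q\cdot q!}\,e^{x^2/4}$. We may thus take
\[
\eta=C|Z_0|\sum_{j\ge0}e^{-\theta j}e^{(|Z_j|+|Z_0|)^2/4}.
\]
The series converges because $Z_j^2=O(\log j)$ almost surely.
\end{proof}

\subsection{Construction and asymptotic behavior of the estimators}

The estimator of \cite{EV1} solves $Q_{q,n}(X)=(q-1)!!\,(\sigma^2-1)^{q/2}$. We take $q\equiv2\pmod4$, so that this equation has a unique real solution
\[
\widehat\sigma^2_{q,n}=1+\Big(\frac{Q_{q,n}(X)}{(q-1)!!}\Big)^{2/q}.
\]
Put $\widehat\theta_{q,n}=(\widehat\sigma^2_{q,n}/(H\Gamma(2H)))^{-1/(2H)}$ if $\widehat\sigma^2_{q,n}>0$, and $\widehat\theta_{q,n}=0$ otherwise. With $v=\sigma^{-2}$, the constant of Lemma \ref{size} is
\[
c_*=\frac1{|\log(1-\sigma^2)|}\quad\text{if }\sigma^2<1,\qquad c_*=2-\frac2{\sigma^2}\quad\text{if }\sigma^2>2,
\]
and it is the zero of $\beta$ in $(0,\sigma^2/2)$ if $1<\sigma^2<2$.

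\begin{theorem}\label{drift}
Let $H\in(0,1)$ and $\sigma^2\notin\{1,2\}$. Let $q\to\infty$ with $q\equiv2\pmod4$ and $q/\log n\to c<\infty$.\\
1) If $c<c_*$, then $\widehat\theta_{q,n}\to\theta$ in probability. In addition:
\begin{itemize}
\item if $2-2H<\beta(c)$, then $n^{2-2H}(\theta-\widehat\theta_{q,n})\law\frac{\theta K}{2H}\mathcal R_{2-2H}$;
\item if $2-2H>\beta(c)$, then
\[
\frac{Hqn\gamma_q}{\theta(1-v)B_n}\,(\theta-\widehat\theta_{q,n})
\]
converges in law to $N$ when $a=2$, and to the skewed $a$-stable law of Theorem \ref{phases} when $a<2$. The normalizing factor is $n^{\beta(c)+o(1)}$.
\end{itemize}
2) If $c>c_*$, then in probability
\[
|\widehat\sigma^2_{q,n}-1|\longrightarrow|\sigma^2-1|\,e^{-2\beta(c)/c}\ne|\sigma^2-1|,
\]
so $\widehat\theta_{q,n}$ is not consistent.
\end{theorem}
\begin{proof}
By (\ref{Bn}), $B_n\ge\sqrt{q!}\,n^{1/2+o(1)}$. Lemma \ref{start} then gives $nQ_{q,n}(X)=S_n+o_P(B_n)$. By (\ref{Rn}), (\ref{holder}) and $q=O(\log n)$, we also have $R_n=o_P(n|\gamma_q|)$.

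1) Here $a>1$ and $\beta(c)>0$. So $D_n=Q_{q,n}(X)/\gamma_q-1$ tends to $0$ in probability, by Theorem \ref{phases} and (\ref{Bn}). Since $\widehat\sigma^2_{q,n}-1=(\sigma^2-1)(1+D_n)^{2/q}$, Taylor's formula gives
\[
\theta-\widehat\theta_{q,n}=\frac{\theta(1-v)}{Hq}\,D_n\,(1+o_P(1)).
\]
The limit laws follow from Theorem \ref{memory} with $\alpha=2-2H$. Only cases 1) and 2) of Theorem \ref{phases} occur, because $c_*<c_2$ when $v<1$.

2) If $v>\frac12$, then $\beta(c)<0$, so $A_n+R_n=o_P(B_n)$. If $v<\frac12$, then $a<1$ and $A_n=R_n=0$. In both cases $nQ_{q,n}(X)/B_n=V_n+o_P(1)$. By Theorem \ref{phases}, this sequence is tight, and each of its limit laws is Gaussian or has an infinite L\'evy measure. Such laws have no atoms \cite[Theorem 27.4]{Sa}. Hence $\log|nQ_{q,n}(X)/B_n|$ is tight, and (\ref{Bn}) gives $|Q_{q,n}(X)/\gamma_q|=n^{-\beta(c)+o_P(1)}$. Raising this to the power $2/q$ proves the claim, since $\beta(c)\ne0$.
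\end{proof}

\noindent\textbf{Example.} Take $H=0.9$ and $\sigma^2=3/2$. Then $c_1=2/3$, $\beta(c)=\frac12-c\log2$ for $c\le c_1$, and $2/3<c_*<3/4$. The estimator has a Rosenblatt limit for $c<0.3/\log2$, a Gaussian limit for $0.3/\log2<c\le2/3$, and a non-Gaussian stable limit for $2/3<c<c_*$. For finite $c>c_*$ it is inconsistent.

\end{document}
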